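# Musin's semidefinite programming bound and spherical codes with small angle in four dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musin's extension of the three-point bound for spherical codes contains a term $\hat h$, the maximum of a sum over the neighbours of one point. We lower this term in dimension four for small angles $\theta$, by showing that curvature prevents all points of a code from having optimal neighbourhoods. Together with the local inequality of Hales and Ferguson, the same estimate gives
$$A(4,\theta)=2\sqrt2\,\pi^2\theta^{-3}\bigl(1-\theta^{2/3+o(1)}\bigr).$$

## 1 Introduction

An $(N,n,\theta)$ *spherical code* is a set of $N\ge 1$ unit vectors in $\mathbb R^n$ with pairwise angles at least $\theta$. The largest possible $N$ is denoted by $A(n,\theta)$. If $f=\sum f_kG_k^{(n)}$ has nonnegative Gegenbauer coefficients, $f_0>0$, and $f\le0$ on $[-1,\cos\theta]$, then Delsarte's bound [7] gives $N\le f(1)/f_0$.

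Musin [17] relaxed the sign condition at the price of a local correction. Bachoc and Vallentin [1] passed from pairs to triples by semidefinite programming (SDP). The two ideas were combined in [18].

**Definition 1.** Let $f_0>0$, and let $g$ be a bounded function on $[-1,\cos\theta]$. The class $\mathcal F(n,f_0,g,B,\theta)$ consists of the symmetric polynomials $F(x,y,z)$ such that:

1. $F-f_0=\sum_k\langle M_k,S_k^n\rangle$, where the $S^n_k$ are the Bachoc–Vallentin matrices and all $M_k\succeq0$;
2. $F(x,x,1)\le B+2g(x)$ on $[-1,\cos\theta]$;
3. $F(x,y,z)\le g(x)+g(y)+g(z)$ whenever $x,y,z\le\cos\theta$ are the inner products of three unit vectors.

Let $\hat h(g)$ be the supremum of $\sum_{c'\in C\setminus\{c\}}g(c\cdot c')$ over all codes $C$ with angle $\theta$ and all $c\in C$. Our $g$ is called $g_T$ in [18]. Theorem 1 of that paper states that
$$N^2\le\frac{F(1,1,1)+3(N-1)B+3N\hat h(g)}{f_0}.\tag{1}$$

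Since then, Musin has given a four-point version [19], and exact SDP solutions have settled several individual angles [5, 15], including the uniqueness of the 24-cell. Here we consider $n=4$ and all sufficiently small angles. Put
$$N_0(\theta):=2\sqrt2\,\pi^2\theta^{-3}.$$
This is the number of points that corresponds to the Kepler density $\pi/\sqrt{18}=0.7404\ldots$.

The simplex bound [2] is asymptotic to $1.05\ldots N_0$, and the Euclidean three-point bound [6] gives a density of about $0.77$. The Kepler conjecture, proved by Hales and Ferguson [11, 13], implies $A(4,\theta)\sim N_0$; compare [14]. Applied to flattened pieces of the sphere, it gives $A(4,\theta)\le N_0(1+O(\theta^{2/3}))$. We know of no earlier result that determines the sign of $A(4,\theta)-N_0$ for small $\theta$. At some angles curvature helps: the 600-cell has $120$ vertices, while $N_0(\pi/5)<113$.

In Section 2 we strengthen (1) by means of a new bound for the distance distribution. In Section 3 we deduce from that bound that, for every $a>0$ and all small $\theta$,
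$$N_0\bigl(1-O(\theta^{2/3})\bigr)\le A(4,\theta)\le N_0\bigl(1-\theta^{2/3+a}\bigr).\tag{2}$$
The bound for the distance distribution is proved in Sections 4 and 5. The main difficulty is that the densest packing of $\mathbb R^3$ is not unique, so a crystal can change its orientation across a twin plane at no cost.

## 2 Improved SDP bound in four dimensions

Put $R=1/\theta$ and dilate $\mathbb S^3$ to a sphere $\mathbb S$ of radius $R$. The geodesic distances $|cc'|$ in a code $C$ are now at least $1$. We write $X\lesssim Y$ for $X=O(Y)$.

A *packing* is a subset of $\mathbb R^3$ with distances at least $1$. A *Barlow packing* is a close packing of hexagonal layers with minimal distance $1$. Its points are the vertices of a face-to-face tiling by regular tetrahedra and octahedra.

We use the following two theorems.

**(H1)** [13, §4.2] If a packing $V$ contains $0$, then $\sum(1.26-|v|)/0.26\le12$, where the sum is over $v\in V$ with $0<|v|\le1.26$.

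**(H2)** [12, 3] A nonempty packing in which every point has twelve others at distance $1$ is a Barlow packing.

**Definition 2.** Let $w(r):=\max(0,5-4r)$ and $w_\theta(t):=w(\theta^{-1}\arccos t)$. The *defect* of a point $c$ of a code, or of a packing, is
$$\delta(c):=12-\sum_{c'\ne c}w(|cc'|).$$

Let $X_c\subset\mathbb R^3$ be the set $C\setminus\{-c\}$ in normal coordinates at $c$. It is a packing, because $\exp_c$ is 1-Lipschitz. Hence (H1) gives
$$\delta(c)\ \ge\ \frac2{13}\sum_{0<|cc'|\le5/4}(|cc'|-1)\ \ge\ 0.\tag{3}$$
Thus $\hat h(w_\theta)\le12$. The icosahedral arrangement gives equality for $\theta\le\pi/5$.

**Theorem 1.** *For every $a>0$ there is $\theta_0>0$ with the following property. If $\theta<\theta_0$, $F\in\mathcal F(4,f_0,g,B,\theta)$ and $\lambda\ge0$, then every $(N,4,\theta)$ spherical code satisfies*
$$N^2\le\frac{F(1,1,1)+3(N-1)B+3N\bigl[\hat h(g-\lambda w_\theta)+\lambda(12-\theta^{2/3+a})\bigr]}{f_0}.\tag{4}$$

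The new ingredient is the following bound. As usual, $A_t$ is the average number of code points having inner product $t$ with a given code point.

**Theorem 2.** *For every $a>0$ there is $\theta_0>0$ such that every $(N,4,\theta)$ spherical code with $\theta<\theta_0$ satisfies*
$$12-\sum_{t<1}A_tw_\theta(t)=\frac1N\sum_{c\in C}\delta(c)\ \ge\ \theta^{2/3+a}.$$
*There are codes for which the left side is $O(\theta^{2/3})$.*

*Proof of Theorem 1.* Let $S$ be the sum of $F(c\cdot c',c\cdot c'',c'\cdot c'')$ over $C^3$, and let $G=\sum_{c\ne c'}g(c\cdot c')$, over ordered pairs. Condition 1 gives $S\ge f_0N^3$ by [1]. Sorting triples by the number of distinct entries, as in [18], we get
$$S\le NF(1,1,1)+3N(N-1)B+6G+3(N-2)G.$$
Write $g=(g-\lambda w_\theta)+\lambda w_\theta$. By Theorem 2, $G/N$ is at most the bracket in (4). ∎

Let us compare (4) with (1).

(i) For $\lambda=0$ the two inequalities coincide.

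(ii) Suppose that $\lambda=g(\cos\theta)>0$ and $g\le\lambda w_\theta$. Then $\hat h(g)=12\lambda$ and $\hat h(g-\lambda w_\theta)=0$. So (4) replaces $\hat h(g)$ by the strictly smaller number $\hat h(g)(1-\theta^{2/3+a}/12)$.

## 3 Bounds for $A(4,\theta)$

**Theorem 3.** *For every $a>0$, the inequalities (2) hold for all sufficiently small $\theta$.*

Two sets are *$t$-close in a region* if every point of either set lying in that region is within distance $t$ of the other set. Balls are denoted by $\mathbb B(x,r)$.

**Lemma 1.** *For every $r$ there is $r'$ such that, for small $\theta$ and every $c\in C$, the set $X_c$ is $O_r(t)$-close in $\mathbb B(0,r)$ to a Barlow packing, where*
$$t=\theta^2+\sum_{|cc'|\le r'}\delta(c').$$

*Proof.* Consider any sequence of examples with $r'\to\infty$ and $t\to0$. A subsequence of the sets $X_c$ converges locally to a packing containing $0$. All its defects vanish, and by (3) it has no distances in $(1,5/4)$. By (H2) it is a Barlow packing.

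Hence we can fix $r'$ and $t_0>0$ so that, whenever $t\le t_0$, the set $X_c$ is as close as we wish to a Barlow packing $Y$ in $\mathbb B(0,r+10)$. For $t>t_0$ the lemma is trivial.

By (3), the edges of the tiling of $Y$ correspond to pairs in $X_c$ at distance $1+O(t)$. Regular tetrahedra and octahedra are infinitesimally rigid, so each perturbed tile is within $O(t)$ of a regular one. Passing from tile to tile through common faces, we find one isometry that works for all tiles meeting $\mathbb B(0,r+1)$. ∎

Rigidity of these tiles is used in a similar way by Flatley and Theil [9].

We also need the local form of the Hales–Ferguson theorem. Let $\Omega(v)$ denote the Voronoi cell of $v$.

**(H3)** [11, §§1–5] There are a number $r_0\ge 2$ and a bounded Borel function $T(V,v,v')$, defined for saturated packings $V$ and $v,v'\in V$, with the following properties. It is antisymmetric in $v,v'$ and invariant under rigid motions. It vanishes for $|v-v'|>r_0$, and it depends on $V$ only through $V\cap\mathbb B(v,r_0)$. Moreover,
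$$s(v):=\operatorname{vol}\Omega(v)+\sum_{v'}T(V,v,v')-\frac1{\sqrt2}\ \ge\ 0.$$
For each $\eta>0$ there is $\kappa>0$ such that $\delta(v)\ge\eta$ implies $s(v)\ge\kappa$.

To translate from [11], note that $s(v)$ is a positive multiple of $8\,\mathrm{pt}-\sigma(D)$, where $D$ is the decomposition star of $v$. The correction to the Voronoi volume there has two parts: the replacement of Voronoi cells by V-cells, and terms attached to the vertices of certain simplices, with sum zero on each simplex. Both are exchanges between nearby points, and they define $T$. Where the construction allows a choice, we average. See also [16].

The last assertion of (H3) follows by compactness. The score $\sigma$ is continuous on the compact space of stars. At every maximizer, the neighbours within distance $1.255$ are exactly twelve points at distance $1$ [11, §1].

*Proof of Theorem 3.* **The lower bound.** We use a patchwork construction of the kind introduced for $\mathbb S^2$ in [10]. Let $L=R^{2/3}$, and take the Voronoi cells of a maximal $L$-separated subset of $\mathbb S$. There are $O(R^3/L^3)$ cells, each with $O(1)$ facets of diameter $O(L)$.

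In normal coordinates at the centre of each cell, place a face-centred cubic lattice with minimal distance $1+L^2/R^2$. Keep the points that lie in the cell at distance at least $1/2$ from its boundary. The result is a code with
$$N_0\bigl(1-O(1/L+L^2/R^2)\bigr)=N_0\bigl(1-O(\theta^{2/3})\bigr)$$
points. All but a fraction $O(1/L)$ of them have defect $O(L^2/R^2)$. This also proves the last assertion of Theorem 2.

**A reduction.** For the upper bound we may assume $a<1/3$. The function $x^4A(4,x)$ is upper semicontinuous and tends to $0$ as $x\to0$, so it attains its maximum on $(0,\theta]$. Since $x(1-x^{2/3+a})$ increases near $0$, it suffices to prove the bound at the point of maximum. So we assume that this point is $\theta$.

Let $C$ be a code of size $N=A(4,\theta)$. Extend it to a maximal $(1-10\theta)$-separated subset of $\mathbb S$. By our assumption, only $O(\theta N)$ points are added. Call $c\in C$ *exposed* if it is within $10r_0$ of an added point. There are $O(\theta N)$ exposed points.

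**Transfer of (H3) to the sphere.** We do not assume that $T$ is continuous, so we smooth it by a random perturbation. Let $c$ be unexposed, and use oriented normal coordinates. Move each point of $X_c$ by an independent random vector, uniform in $\mathbb B(0,\theta)$, and then dilate by $1+3\theta$.

The result is a packing, and every point of $\mathbb B(0,4r_0)$ is at distance less than $1$ from it. It therefore extends to a saturated packing with no new points in this ball. Let $\bar T(c,c')$ be the expected value of $T$ at the images of $c$ and $c'$.

Suppose that $c$ and $c'$ are unexposed and at bounded distance. On bounded sets, their normal coordinates differ by a rigid motion and an error $O(\theta^2)$. A shift by $O(\theta^2)$ changes the uniform distribution on a ball of radius $\theta$ by $O(\theta)$ in total variation. Only $O(1)$ points affect $T$, so
$$\bar T(c,c')+\bar T(c',c)=O(\theta).$$
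The defect and the Voronoi volume of $c$ differ by $O(\theta)$ from those of its perturbed image.

Put $D=\operatorname{vol}\mathbb S-N/\sqrt2$. Taking expectations in (H3) and summing over unexposed points, we obtain, for each fixed $\eta>0$,
$$\kappa_1\,\#\{c:\delta(c)>\eta\}\le D+O(\theta N),\qquad\kappa_1=\kappa_1(\eta)>0.\tag{5}$$

**Small defects.** Take $r'$ from Lemma 1 with $r=10$, and fix a small $\eta$. Call $c$ *regular* if all defects within distance $r'$ of $c$ are at most $\eta$. By Lemma 1, a regular point is a vertex of eight nearly regular spherical tetrahedra and six nearly regular spherical octahedra. Any two such tiles coincide or have disjoint interiors, because locally they form a small perturbation of a tiling with triangular faces.

Near a regular Euclidean tile, the volume is a smooth function of the edge lengths. At the regular tile its partial derivatives are equal by symmetry and positive by scaling. All our edges have length at least $1$, and curvature contributes an error $O(\theta^2)$.

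Share the volume of each tile equally among its vertices. Since
$$\frac84\cdot\frac{\sqrt2}{12}+\frac66\cdot\frac{\sqrt2}3=\frac1{\sqrt2},$$
a regular point receives at least $1/\sqrt2+\kappa_2\delta(c)-O(\theta^2)$, where $\kappa_2>0$. The number of other points is $O(\#\{c:\delta(c)>\eta\})$, and $\delta\le12$. Together with (5), this gives
$$\kappa_3\sum_{c\in C}\delta(c)\le D+O(\theta N),\qquad\kappa_3>0.$$
Theorem 2, applied with $a/2$, now yields $D\gtrsim\theta^{2/3+a/2}N$. Since $N_0=\sqrt2\operatorname{vol}\mathbb S$, the upper bound follows. ∎

## 4 Barlow packings and the twin tree

In this section we control the changes of orientation in a configuration that is locally close to Barlow packings.

Let $\Lambda=\{x\in\mathbb Z^3:x_1+x_2+x_3\text{ is even}\}/\sqrt2$. Its symmetry group $K$ consists of the signed permutation matrices. Let $n_1,\dots,n_4$ be the vectors $(\pm1,\pm1,\pm1)$ with an even number of minus signs, and let $\sigma_i$ be the reflection in $n_i^\perp$. Let $\Gamma$ be the group generated by $K$ and the $\sigma_i$.

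Conjugation by $K$ permutes the $\sigma_i$. We have $3\sigma_i\equiv n_in_i^{\mathsf T}\pmod 3$, and $n_i\cdot n_j=-1$ for $i\ne j$. So, if consecutive indices differ,
$$3^k\sigma_{i_1}\cdots\sigma_{i_k}\equiv\pm n_{i_1}n_{i_k}^{\mathsf T}\not\equiv0\pmod3.$$
Such a product does not lie in $K$. Hence the graph with vertices $\gamma K$ and edges $\{\gamma K,\gamma\sigma_iK\}$ is a 4-regular tree. This structure is known in crystallography; see [20].

The *normal* of the edge $\{\gamma K,\gamma\sigma_iK\}$ is $\pm\gamma n_i$. Let $|\gamma|$ be the distance from $K$ to $\gamma K$ in the tree. Then $3^{|\gamma|}\gamma$ is an integer matrix, and only finitely many elements have a given length.

Divide $\mathbb R^3$ into unit cubes $q$ with centres $x_q$. Write $q\sim q'$ if two cubes touch. A *block* is a cube made of unit cubes. For odd $k$, the block $kU$ is concentric with $U$ and $k$ times as large.

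We use the discrete Poincaré inequality in the following form. Any map $f$ from the unit cubes of a box with sides comparable to $s$ into a metric space takes a value $f^*$ with
$$\sum_q\operatorname{dist}(f(q),f^*)\lesssim s\sum_{q\sim q'}\operatorname{dist}(f(q),f(q')).\tag{6}$$
It follows by joining all pairs of cubes by coordinate paths and averaging.

**Definition 3.** A *system of models* assigns to each $q$ a dilated Barlow packing $Y_q$ with minimal distance $d_q\in[1,2]$. Let $m(q)$ be the infimum of those $t$ for which $Y_q$ and $Y_{q'}$ are $t$-close in $\mathbb B(x_q,50)$ for all $q'\sim q$, truncated at $1$. Put $m(U)=\sum_{q\subset U}m(q)$.

The edge vectors of each tile of $Y_q$ generate a face-centred cubic lattice. Choose $Q_q\in O(3)$ so that this lattice is $d_qQ_q\Lambda$ for a tile containing $x_q$. The layers of $Y_q$ have normal $Q_qn_i$ for some $i$. The tile containing a generic point $x$ generates $d_qQ_q\omega_q(x)\Lambda$, where $\omega_q(x)\in\{I,\sigma_i\}$ is constant between consecutive layers. The possible positions of a layer differ by thirds of lattice vectors, so
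$$Y_q-Y_q\subset\tfrac13d_qQ_q\Lambda.\tag{7}$$

Fix a small absolute constant $m_0>0$. Suppose that $q\sim q'$ and $m(q),m(q')\le m_0$. Comparing corresponding tiles, we find a unique $\gamma_{qq'}\in\Gamma$ of length at most $1$ such that
$$Q_{q'}=Q_q\gamma_{qq'}+O(m(q)),\qquad\omega_q(x)K=\gamma_{qq'}\omega_{q'}(x)K.\tag{8}$$
The second equality holds in $\mathbb B(x_q,10)$ outside a set of volume $O(m(q))$. Also $\gamma_{q'q}=\gamma_{qq'}^{-1}$.

**Definition 4.** A *labelling* of a block $U$ is a map $q\mapsto\beta_q\in\Gamma$. A pair $q\sim q'$ is *broken* if $\gamma_{qq'}$ is undefined or $\beta_{q'}\ne\beta_q\gamma_{qq'}$. The *cost* of the labelling is $m(U)$ plus the number of broken pairs. Put $P_q:=Q_q\beta_q^{-1}$.

For an unbroken pair, $|P_q-P_{q'}|\lesssim m(q)$ in the operator norm. Multiplying all labels on the left by one element of $\Gamma$ does not change the cost.

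The next lemma expresses the fact that nonparallel twin planes cannot cross.

**Lemma 2.** *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $U$ be a block of side $s$, and let $7U$ have a labelling of cost $J\le\kappa s^2$. Then there is a vertex $o$ of the tree such that $\beta_qK$ is within distance $2$ of $o$ for all but $\varepsilon s^3$ cubes $q\subset U$.*

*Proof.* Take a smooth partition of unity $\psi_q(x)=\psi(x-x_q)$, with $\psi_q$ positive on $q$ and supported inside $3q$. Put $v_q(x)=\beta_q\omega_q(x)K$. By (8), for $x\in5U$ outside a set of volume $O(J)$, all the vertices $v_q(x)$ with $\psi_q(x)\ne0$ coincide.

Deleting an edge splits the tree into two *halves*. For a half $H$, and a unit vector $t$ perpendicular to the normal of the deleted edge, put
$$f_H=\sum_q\psi_q\,1_H(v_q),\qquad\Phi=\sum_q\psi_q\,1_H(v_q)\,P_qt.$$
The function $1_H(v_q)$ jumps only across planes parallel to $P_qt$. Hence each field $1_H(v_q)P_qt$ is divergence free. Using $\sum\nabla\psi_q=0$ and (6), we obtain, for some $P\in O(3)$ independent of $H$ and $t$,
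$$\int_{5U}|\operatorname{div}\Phi|\lesssim J,\qquad\int_{5U}|\Phi-f_HPt|\lesssim sJ.\tag{9}$$

Choose a median vertex $o$, so that each of the four branches $H'$ at $o$ has $\int_Uf_{H'}\le s^3/2$. The vertices at distance at least $2$ from $o$ form twelve halves $H$. If $\beta_qK$ is at distance at least $3$ from $o$, then $v_q$ takes its values in one of them. So it suffices to show that $s^{-3}\int_Uf_H\to0$ for each such $H$, along any sequence of examples with $J/s^2\to0$.

Let $H'$ be the branch containing $H$. Rescale $U$ to the unit cube centred at $0$. Pass to a subsequence along which $f_H$ and $1-f_{H'}$ have weak-$*$ limits $f$ and $f'$. We may also assume that the two unit normals, multiplied by $P$, converge to $n$ and $n'$. The two deleted edges are adjacent, so $|n\cdot n'|=1/3$.

By (9), the rescaled $\operatorname{div}\Phi$ tends to $0$ in $L^1$. It is bounded in $W^{-1,\infty}$, so it tends to $0$ in $H^{-1}_{\rm loc}$. It follows that the derivatives of $f_H$ perpendicular to $n$, and those of $f_{H'}$ perpendicular to $n'$, tend to $0$ in $H^{-1}_{\rm loc}$. Thus $f$ depends only on $n\cdot x$, and $f'$ only on $n'\cdot x$.

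Apply the div–curl lemma of Murat and Tartar [8] to $f_Hn$ and $(1-f_{H'})t$, where $t\perp n'$ and $t\cdot n\ne0$. It shows that $f_H(1-f_{H'})$ converges weakly to $ff'$. This product vanishes wherever the $v_q$ coincide, so $ff'=0$ in $5U$.

Any two planes with normals $n,n'$ that meet $U$ have a common point within distance $3/2$ of $0$. So $f$ and $f'$ cannot both be nonzero on subsets of $U$ of positive measure. Since $\int_Uf'\ge1/2$, we conclude that $f=0$ on $U$. ∎

**Lemma 3.** *For every $b>0$ there is $M_b$ such that every block $U$ of side $s$ has a labelling of cost at most $M_bs^b\,m(3U)$.*

*Proof.* Fix a large integer $\nu$, to be chosen in terms of $b$. We use induction on $s$.

Let $s\le\nu^2$. If $m(3U)$ exceeds a small constant depending on $\nu$, any labelling will do. Otherwise, by (8), the product of the $\gamma_{qq'}$ along any simple cycle has bounded length and is close to $I$. So it equals $I$, and there is a labelling without broken pairs.

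Let $s>\nu^2$. Cover $U$ by a grid of at most $\nu^3$ blocks $U_z$ of side $s'=\lceil s/\nu\rceil$. Take labellings $\beta^z$ of the blocks $21U_z$ from the induction hypothesis. Let $J_z$ be the cost of $\beta^z$ plus $M\,m(21U_z)$, where $M=M(\nu)$ is large. Call $z$ *light* if $J_z\le\kappa s'^2$, where $\kappa$ is a small absolute constant.

Let $z$ be light. Apply Lemma 2 to $3U_z$, and normalize $\beta^z$ so that $o=K$. Apply (6) to $P_q^z$ with the metric $\min(1,M|P-P'|)$. We find $P_z\in O(3)$ such that all but $s'^3/10$ cubes of $3U_z$ satisfy
$$|\beta_q^z|\le2,\qquad|P_q^z-P_z|\le1/M.\tag{10}$$

Suppose that $z,z'$ are light and that their blocks touch. On $3U_z\cap3U_{z'}$, the element $\beta^z_q(\beta^{z'}_q)^{-1}$ changes only across pairs broken for one of the two labellings. By (6), it equals a constant $h_{zz'}$ outside $O(s'(J_z+J_{z'}))$ exceptional cubes.

Any coordinate layer of this box contains only $O(J_z+J_{z'})$ exceptional cubes. Indeed, the perpendicular column through such a cube is either wholly exceptional or contains a broken pair.

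For small $\kappa$, some nonexceptional cube satisfies (10) for both $z$ and $z'$. Hence
$$|h_{zz'}|\le4,\qquad|P_{z'}-P_zh_{zz'}|\le2/M.$$
So the product of the $h_{zz'}$ along a simple cycle of light blocks has length at most $4\nu^3$ and lies within $2\nu^3/M$ of $I$. For large $M$ it equals $I$. We can therefore choose $h_z\in\Gamma$ with $h_{z'}=h_zh_{zz'}$ for all touching light blocks. For the other blocks put $h_z=I$.

Define $\beta_q=h_z\beta_q^z$ on $U_z$. The interface between two light blocks creates $O(J_z+J_{z'})$ broken pairs. The boundary of any other block creates $O(s'^2)=O(J_z)$ broken pairs. For large $\nu$, the blocks $63U_z$ lie in $3U$ and have bounded overlap. Thus the total cost is at most
$$M_0\bigl(M_b(42s/\nu)^b+M\bigr)\,m(3U),$$
where $M_0$ is absolute. Choose $\nu$ with $M_0(42/\nu)^b\le1/2$. Then choose $M_b\ge2M_0M$ large enough for the initial case. ∎

**Lemma 4.** *Fix an integer $\mu\ge2$. Let $U$ be a block of side $L=\mu^k$, and let $7U$ have a labelling of cost $J$. Then there is a union $Z\subset U$ of unit cubes, with boundary area $O_\mu(kJ)$ and volume $O_\mu(LJ)$, such that, after a left multiplication of the labels, $|\beta_q|\le4k$ for all cubes of $U$ outside $Z$.*

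*Proof.* Take $\kappa$ from Lemma 2 with $\varepsilon=\mu^{-3}/3$. Subdivide $U$ repeatedly in the ratio $\mu$. Let $Z$ be the union of those resulting blocks $V$, of side $s\ge\mu$, for which the cost on $7V$ exceeds $\kappa s^2$. There are $O_\mu(J/s^2)$ such blocks of side $s$. This gives the bounds on area and volume.

Let $q$ be outside $Z$. Lemma 2 supplies a vertex for each of the $k$ blocks containing $q$. Two consecutive blocks share a cube that is exceptional for neither, so their vertices are within distance $4$. The block of side $\mu$ has no exceptional cubes. Hence $\beta_qK$ is within distance $4k$ of the vertex for $U$, which we move to $K$. ∎

## 5 Proof of the bound for the distance distribution

We first prove a rigidity lemma for maps that are defined only modulo a lattice. It is a finite-difference form of the Saint-Venant compatibility conditions of elasticity. Related inequalities for $\mathbb R^n$-valued maps with a small jump set appear in [4].

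Let $0<\alpha\le1$. For a function $\varphi$ with values in $\mathbb R/\alpha\mathbb Z$, let $|\varphi|$ be its distance from $0$, and put $\|\varphi\|=\int_{\mathbb R^3}|\varphi|$. For vector functions we sum over the coordinates. Write $\Delta_h\varphi(x)=\varphi(x+h)-\varphi(x)$. We often use
$$\|\Delta_{h+h'}\varphi\|\le\|\Delta_h\varphi\|+\|\Delta_{h'}\varphi\|,\qquad\|\Delta_{-h}\varphi\|=\|\Delta_h\varphi\|\le2\|\varphi\|.$$
Let $\Xi=\{\xi\in\mathbb Z^3\setminus\{0\}:\max_i|\xi_i|\le2\}$. Square brackets denote jumps.

**Lemma 5.** *There is an absolute constant $\tau_0>0$ with the following property. Let $u:\mathbb R^3\to\mathbb R^3/\alpha\mathbb Z^3$ and $\varphi_\xi:\mathbb R^3\to\mathbb R/\alpha\mathbb Z$, $\xi\in\Xi$, be smooth up to the boundary on each cube of a possibly rotated grid. Assume that $u=x$ and $\varphi_\xi=\xi\cdot x$ outside a bounded set. Let $0<\tau\le\tau_0$, and put $W(r)=rJ_1+r^2J_2$. Suppose that for each $\xi\in\Xi$, with $p=\nabla\varphi_\xi$:*

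1. *$|p-\xi|\le\tau$;*
2. *$\displaystyle\int\bigl(\bigl||p|^2-|\xi|^2\bigr|+|\nabla p|\bigr)+\int_{\rm faces}\bigl(|[\varphi_\xi]|+|[p]|\bigr)\le J_1$;*
3. *$\|\Delta_h\Delta_{h'}(\varphi_\xi-\xi\cdot u)\|\le W(r)$ whenever $|h|,|h'|\le r$.*

*Then, for $|t|,|h|\le\rho$, and with an absolute implied constant,*
$$\|\Delta_{t\xi}\Delta_h\varphi_\xi\|\lesssim\rho J_1+\tau\rho^2J_2.$$

*Proof.* **A transport estimate.** Fix $\xi$ and $h$. Put
$$G=\alpha\exp(2\pi i\Delta_h\varphi_\xi/\alpha),\qquad V(x)=\tfrac12\bigl(p(x)+p(x+h)\bigr).$$
Then $|\Delta_yG|$ is comparable to $|\Delta_y\Delta_h\varphi_\xi|$. We have $V\cdot\Delta_hp=\frac12\Delta_h|p|^2$. So condition 2 shows that the distributions $\operatorname{div}V$ and $\operatorname{div}(GV)$ are measures of total variation $O(J_1)$.

Let $\chi$ be a standard mollifier of radius $r$. Then
$$\xi\cdot\nabla(\chi*G)=\chi*\operatorname{div}(GV)-G\,(\chi*\operatorname{div}V)-\int\nabla\chi(y)\cdot\bigl(V(\cdot-y)-\xi\bigr)\,\Delta_{-y}G\,dy.$$
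Integrating along $\xi$, and comparing $G$ with $\chi*G$, we get
$$\|\Delta_{t\xi}\Delta_h\varphi_\xi\|\lesssim\Bigl(1+\frac{\tau|t|}r\Bigr)\sup_{|y|\le r}\|\Delta_y\Delta_h\varphi_\xi\|+|t|J_1.\tag{11}$$

Define
$$E(r,r')=\sup_{|h|\le r,\ |h'|\le r'}\|\Delta_h\Delta_{h'}u\|.$$
We shall prove that
$$E(\rho,\rho)\lesssim W(\rho)\quad\text{for all }\rho>0.\tag{12}$$
This implies the lemma. Indeed, use (11) with $r=\tau\rho$, and split $h$ into $O(1/\tau)$ vectors of length at most $\tau\rho$. By (12) and condition 3, the right side of (11) is $O(W(\tau\rho)/\tau)$.

For $|h|\le1$, the total variation of $G$ is $O(J_1)$. This proves (12) for $\rho\le1$.

**Three difference relations.** Let $e_1,e_2,e_3$ be the standard basis. Let $\zeta$ be one of the vectors $e_i$ or $e_i\pm e_l$ with $i\ne l$. Let $\xi$ be a basis vector, and put $\zeta'=\xi-\zeta\in\Xi\cup\{0\}$. For any map $v$ into $\mathbb R^3/\alpha\mathbb Z^3$,
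$$\|\Delta_{t\zeta}^2(\xi\cdot v)\|\le\|\Delta_{t\zeta}\Delta_{t\xi}(\xi\cdot v)\|+\|\Delta_{t\zeta'}\Delta_{t\zeta}(\zeta\cdot v)\|+\|\Delta_{t\zeta}\Delta_{t\zeta'}(\zeta'\cdot v)\|.\tag{13}$$
We also have the operator identities
$$\Delta_{2h}\Delta_{h'}-\Delta_h\Delta_{2h'}=\Delta_h^2\Delta_{h'}-\Delta_h\Delta_{h'}^2,\tag{14}$$
$$\Delta_{2h}\Delta_{2h'}=\Delta_{h+h'}^2-(1+\Delta_{2h'})\Delta_{h-h'}^2.\tag{15}$$

**Induction on scales.** Let $j$ be a large integer, and put
$$\tau_0=4^{-j},\qquad s_1=2^{-j}\rho,\qquad s_2=4^{-j}\rho,\qquad E_*=E(s_1,s_1)+W(\rho).$$
Below, $|t|\le\rho$, and the implied constants do not depend on $j$.

First let $|h|\le s_1$. By (11) with $r=s_1$ and condition 3, we have $\|\Delta_{t\xi}\Delta_h(\xi\cdot u)\|\lesssim E_*$ for all $\xi\in\Xi$. Applying (13) to $v=\Delta_hu$ gives
$$\|\Delta_h\Delta_{te_i}^2u\|\lesssim E_*.$$
Trivially, $\|\Delta_h^2\Delta_{te_i}u\|\le2E_*$.

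If $|h|\le s_2$, then $j$ applications of (14) lead from the pair $(h,te_i)$ to the pair $(2^jh,2^{-j}te_i)$. Each application has error $O(E_*)$, and both final vectors have length at most $s_1$. Therefore
$$E(s_2,\rho)\lesssim jE_*.\tag{16}$$

Now let $|h|\le3\rho$. By (11) with $r=s_2$ and (16), we have $\|\Delta_{t\xi}\Delta_h(\xi\cdot u)\|\lesssim jE_*$. Applying (13) to $v=u$, and then using (15), we get
$$\|\Delta_{te_i}\Delta_{te_l}u\|\lesssim jE_*\quad\text{for all }i,l.$$

Suppose that $t,t'\in\{s_2,2s_2,4s_2,\dots,\rho\}$. At most $j$ applications of (14) bring their ratio to $1$, $2$ or $1/2$. Hence $\|\Delta_{te_i}\Delta_{t'e_l}u\|\lesssim j^2E_*$.

Every vector of length at most $\rho$ is a sum of $O(j)$ vectors $\pm te_i$ of this kind and a remainder of length $O(s_2)$. Using (16) for the remainders, we obtain
$$E(\rho,\rho)\le M_1j^4\bigl(E(2^{-j}\rho,2^{-j}\rho)+W(\rho)\bigr),$$
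where $M_1$ is absolute. Fix $j$ with $M_1j^42^{-j}\le1/2$. Since $W(2^{-j}\rho)\le2^{-j}W(\rho)$, induction proves (12). ∎

*Proof of Theorem 2.* We may assume $a\le1/3$. Suppose that the average defect is less than $\varepsilon:=R^{-2/3-a}$, where $R$ is large. Put $b=a/15$, and fix an integer $\mu\ge3^{4/b}$. Choose
$$L=\mu^k\asymp R^{2/3+2b},\qquad\tau=R^{-6b},\qquad\alpha=3^{-4k-1}/\sqrt2\gtrsim R^{-b}.$$
From now on, implied constants may depend on $a$.

**Choice of a chart.** In stereographic coordinates, the metric of $\mathbb S$ is $\ell(x)^2|dx|^2$, where $\ell(x)=(1+|x|^2/4R^2)^{-1}$. Let $U=[0,L]^3$. Averaging over rotations of the code, we find a position in which
$$\sum_{c\in C\cap25U}\delta(c)<2\varepsilon N',\qquad N':=|C\cap23U|.$$
In particular, $0<N'\lesssim L^3$.

Call a unit cube $q$ *near* if $x_q$ is within distance $2$ of a code point $c$, and *far* otherwise. For a near cube, take $Y_q$ from Lemma 1 at $c$, with $r=100$, and scale it so that $d_q=1/\ell(x_q)$. On bounded sets, the chart differs from normal coordinates by a similarity and an error $O(L/R^2)$. For all far cubes, take $Y_q=\Lambda$ and $d_q=1$.

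A Barlow packing has covering radius $1/\sqrt2$. So a near cube can touch a far cube only if the sum of defects in Lemma 1 is bounded below by a positive constant. There are $O(\varepsilon N')$ such cubes in $23U$.

By (6), either the near cubes or the far cubes of $23U$ number $O(L\varepsilon N')=o(N')$. There are $\gtrsim N'$ near cubes, so the far cubes number $O(\varepsilon L^4)$. Models of adjacent far cubes agree exactly. Hence Lemma 1 gives
$$m(21U)\lesssim(\varepsilon+L/R^2)L^3\lesssim\varepsilon L^3.$$

**Construction of $u$.** By Lemma 3, the block $7U$ has a labelling of cost $O(J)$, where $J:=R^b\varepsilon L^3$. Take $Z$ and the normalization of the labels from Lemma 4.

By (6), $\sum_{q\subset U}|P_q-P|\lesssim LJ$ for some $P\in O(3)$. After an orthogonal change of coordinates, which also moves the grid, we may assume $P=I$. Averaging over $\tau'\in[\tau/2,\tau]$, we find $\tau'$ such that the cubes with $|P_q-I|>\tau'$ have boundary area $O(J/\tau)$ inside $U$. Their volume is $O(LJ/\tau)$. Add these cubes to $Z$. The enlarged set satisfies the same two bounds.

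On every remaining cube $q\subset U$, choose $y_q\in Y_q$ and define
$$u(x)=d_q^{-1}P_q^{\mathsf T}(x-y_q)\pmod{\alpha\mathbb Z^3}.$$
On $Z$ and outside $U$, put $u(x)=x$.

Since $|\beta_q|\le4k$, relation (7) shows that the affine map used on $q$ vanishes on $Y_q$ modulo $\alpha\mathbb Z^3$. Consequently, across an unbroken pair in $U\setminus Z$, both $u$ and $\nabla u$ jump by $O(m(q))$. The integral of all their jumps is therefore $O(J/\tau+L^2)$.

**Correction for curvature.** Put
$$\varphi_\xi=\xi\cdot u+1_U\,\pi_\xi,\qquad\pi_\xi(x)=\frac1{4R^2}\Bigl((\xi\cdot x)|x|^2-\frac{2(\xi\cdot x)^3}{3|\xi|^2}\Bigr).$$
On $U$ we have
$$2\xi\cdot\nabla\pi_\xi=\frac{|\xi|^2|x|^2}{2R^2}=(1-\ell^2)|\xi|^2+O(L^4/R^4).$$
On near cubes outside $Z$, we have $\nabla(\xi\cdot u)=\ell(x_q)P_q\xi$. Since $L^2/R^2\le\tau$, it follows that on these cubes
$$|\nabla\varphi_\xi|^2-|\xi|^2=O(\tau L^2/R^2+L/R^2).$$
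On the rest of $U$, which has volume $O(LJ/\tau)$, the same quantity is $O(L^2/R^2)$.

Also $|\nabla^2\pi_\xi|\lesssim L/R^2$ on $U$. So second differences of $1_U\pi_\xi$ modulo $\alpha$, with steps at most $r$, have norm $O(rL^2+r^2L^4/R^2)$.

Thus Lemma 5 applies, with $O(\tau)$ in place of $\tau$, with $J_2\lesssim L^4/R^2$, and with
$$\frac{J_1}{L^3}\lesssim\frac{R^b\varepsilon}\tau\Bigl(1+\frac{L^3}{R^2}\Bigr)+\frac{\tau L^2}{R^2}+\frac L{R^2}+\frac1L\lesssim R^{-2/3-2b}.$$

**The contradiction.** Let $\rho=(\alpha R^2/2)^{1/3}\le R^{2/3}$, and consider
$$\Psi=\Delta_{\rho e_1}\Delta_{\rho e_2}\Delta_{\rho(e_1+e_2)}\bigl(\varphi_{e_1}+\varphi_{e_2}-\varphi_{e_1+e_2}\bigr).$$
Each $\varphi_\xi$ here is differenced along its own direction $\xi$. So Lemma 5 gives
$$\|\Psi\|\lesssim\rho J_1+\tau\rho^2J_2\lesssim R^{-2b}L^3.$$

On the other hand, the terms containing $u$ cancel. On $U$, the function being differenced is
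$$\frac{(x_1+x_2)^3-2x_1^3-2x_2^3}{12R^2}.$$
Its indicated third difference is $\rho^3/R^2=\alpha/2$. Since $\rho=o(L)$, we get
$$\|\Psi\|\ge\alpha L^3/4\gtrsim R^{-b}L^3.$$
The two estimates are incompatible for large $R$. ∎

## 6 Concluding remarks

### 6.1 The order of the second term

Theorem 3 determines the sign and the exponent of the second term:
$$N_0(\theta)-A(4,\theta)=\theta^{-7/3+o(1)}.$$
We have not removed the $o(1)$. It comes from Lemmas 3 and 4, that is, from twins nested inside other twins. It would be interesting to prove that the difference has exact order $\theta^{-7/3}$.

### 6.2 Explicit angles

Lemmas 1 and 2, and the last assertion of (H3), use compactness. So our proofs give no numerical value of $\theta_0$, and they do not improve the tables of bounds at particular angles. By Theorem 3 and the example of the 600-cell, there is a smallest angle $\theta^*>0$ with $A(4,\theta^*)\ge N_0(\theta^*)$, and $\theta^*\le\pi/5$. We leave open the problem of estimating it.

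## References

1. C. Bachoc and F. Vallentin, New upper bounds for kissing numbers from semidefinite programming, *J. Amer. Math. Soc.* 21 (2008).
2. K. Böröczky, Packing of spheres in spaces of constant curvature, *Acta Math. Acad. Sci. Hungar.* 32 (1978).
3. K. Böröczky and L. Szabó, 12-neighbour packings of unit balls in $\mathbb E^3$, *Acta Math. Hungar.* 146 (2015).
4. A. Chambolle, S. Conti and G. Francfort, Korn–Poincaré inequalities for functions with a small jump set, *Indiana Univ. Math. J.* 65 (2016).
5. H. Cohn, D. de Laat and N. Leijenhorst, Optimality of spherical codes via exact semidefinite programming bounds, arXiv:2403.16874.
6. H. Cohn, D. de Laat and A. Salmon, Three-point bounds for sphere packing, arXiv:2206.15373.
7. P. Delsarte, J.-M. Goethals and J. J. Seidel, Spherical codes and designs, *Geom. Dedicata* 6 (1977).
8. L. C. Evans, *Weak Convergence Methods for Nonlinear Partial Differential Equations*, CBMS 74, Amer. Math. Soc., 1990.
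9. L. Flatley and F. Theil, Face-centered cubic crystallization of atomistic configurations, *Arch. Ration. Mech. Anal.* 218 (2015).
10. W. Habicht and B. L. van der Waerden, Lagerung von Punkten auf der Kugel, *Math. Ann.* 123 (1951).
11. T. C. Hales, A proof of the Kepler conjecture, *Ann. of Math.* 162 (2005).
12. T. C. Hales, A proof of Fejes Tóth's conjecture on sphere packings with kissing number twelve, arXiv:1209.6043.
13. T. C. Hales et al., A formal proof of the Kepler conjecture, *Forum Math. Pi* 5 (2017), e2.
14. J. Hamkins and K. Zeger, Asymptotically dense spherical codes I, II, *IEEE Trans. Inform. Theory* 43 (1997).
15. D. de Laat, N. Leijenhorst and W. de Muinck Keizer, Optimality and uniqueness of the $D_4$ root system, arXiv:2404.18794.
16. J. C. Lagarias, Bounds for local density of sphere packings and the Kepler conjecture, *Discrete Comput. Geom.* 27 (2002).
17. O. R. Musin, The kissing number in four dimensions, *Ann. of Math.* 168 (2008).
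18. O. R. Musin, An extension the semidefinite programming bound for spherical codes, arXiv:1903.05767.
19. O. R. Musin, Semidefinite programming bounds for distance distributions of spherical codes, arXiv:2309.13854.
20. B. W. Reed, R. W. Minich, R. E. Rudd and M. Kumar, The structure of the cubic coincident site lattice rotation group, *Acta Cryst. A* 60 (2004).
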